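# When Does the Effective Dimensionality Recover the Rank in Bayesian Symmetric Tensor Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the symmetric tensor regression of Guha and Guhaniyogi (2020), binary indicators switch the summands of a low-rank coefficient on or off, and their sum $\hat R$ is read as an estimate of the rank. This article asks when that reading is correct for every true coefficient. For networks with $s\ge7$ active nodes and a Gaussian slab, the answer is exact: $\hat R$ is consistent at every coefficient of rank $r$ if and only if $2r\le s$. Just above this threshold the posterior can reject the true rank in favor of a larger one. An overshoot by $h$ becomes possible at $r=hs/(h+1)+O(\sqrt s)$. The same examples show that Bayes factors are inconsistent for the number of factors in classical factor analysis. For tensors of even order at least four, overshoot occurs at a fixed rank with arbitrarily many nodes. With an inverse-Wishart hyperprior, the posterior can also select a rank too small to represent the truth.

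**Key Words:** Bayes factor, Effective dimensionality, Factor analysis, Learning coefficient, Matrix completion, Symmetric tensor.

## 1 Introduction

Guha and Guhaniyogi (2020) regress a symmetric tensor, such as a brain network, on scalar predictors. The coefficient is a sum of $R$ rank-one terms with the diagonal discarded, and each term carries an inclusion indicator. The number $\hat R$ of included terms is called the *effective dimensionality*. In their well-specified simulations, its posterior mode is the true rank.

The usual explanation is that a marginal likelihood favors the smallest model containing the truth. Discarding the diagonal undermines this explanation. One network can have many positive semidefinite completions, of different ranks. A large family of completions of higher rank may attract more prior mass than all completions of minimal rank together. We determine when this can happen.

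The closest earlier work concerns factor analysis, where the diagonal is also free. The decay of a marginal likelihood is governed by a *learning coefficient* (Watanabe, 2009), and the singular BIC of Drton and Plummer (2017) is built on its generic values. Drton *et al.* (2025) compute these values for factor models that are not overparametrized, and they increase strictly with the number of fitted factors. That article also classifies the exceptional covariance matrices of the one-factor model. Nguyen and Hirose (2026) prove consistency of the ordinary BIC, while cautioning that its target need not be the model favored by singular Bayesian complexity. Ohn *et al.* (2023) and Loyal and Chen (2023) study the posterior of a latent dimension when the number of variables grows.

Our results need no genericity assumption. We prove consistency at every coefficient up to an exact threshold. Beyond it, we show that the learning coefficient can *decrease* from one true model to a larger one. We know of no earlier example of such a reversal in factor analysis.

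Section 2 fixes the model, Section 3 states the results, Section 4 gives a small example and Section 5 concludes. All proofs are in the supplementary material that follows the references.

## 2 Model and Framework

### 2.1 Notations

For a real matrix $U$ with $q$ columns, let $\Phi(U)$ be the symmetric $D$-way tensor with cells
$$\Phi(U)_{j_1,\dots,j_D}=\sum_{a=1}^q U_{j_1a}\cdots U_{j_Da}$$
for distinct indices, and zero otherwise. The *rank* $r$ of the true coefficient $B^*\neq0$ is the least $q$ for which $B^*=\Phi(U)$. A node is *active* if it lies in a nonzero cell. We write $s$ for the number of active nodes and identify $B^*$ with its restriction to them.

When $D=2$ we call $B^*$ a network. A *completion* is a positive semidefinite $s\times s$ matrix that agrees with $B^*$ off the diagonal. Thus $r$ is the least rank of a completion, and $r<s$. The number of cells meeting a given set of $q$ nodes is
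$$e_q=sq-\binom{q+1}{2}.$$

We write $\|\cdot\|$ for the largest absolute entry, $\odot$ for the entrywise product and $\mathbf 1$ for a vector of ones.

### 2.2 Model and prior specification

As in the theory of Guha and Guhaniyogi (2020), there is one predictor. Given $x_i$, the cells of the $i$th response are independent with linear predictors $x_iB_{\boldsymbol j}$. They follow a normal model with known variance, a logit model or a probit model. The $x_i$ are i.i.d., bounded and not almost surely zero. The number $p$ of nodes, the bound $R$ and the truth $B^*$ are fixed, and $n\to\infty$.

The prior sets $B_{\boldsymbol j}=\sum_{a=1}^R\lambda_au_{j_1}^{(a)}\cdots u_{j_D}^{(a)}$ and $\hat R=\sum_a\lambda_a$. The latent vector of node $k$ is zero if $\eta_k=0$ and is drawn from $N(0,M)$ if $\eta_k=1$. We use only that $\lambda\in\{0,1\}^R$, $\eta\in\{0,1\}^p$ and $M$ are independent, and that all values of $\lambda$ and $\eta$ have positive probability. We consider both slabs of the source article:

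* **(G)** $M=I$, used in its theory.
* **(IW)** $M\sim IW(I,\nu)$ with $\nu>R-1$, used in its computations with $\nu=10$.

Let $\Pi_n$ denote the posterior. We call $\hat R$ *consistent at* $B^*$ if $\Pi_n(\hat R=r)\to1$. All such limits are in probability.

## 3 Main Results

**Theorem 3.1** *Assume (G), $s\ge7$ and $1\le r<R<s$. Then $\hat R$ is consistent at every network of rank $r$ with $s$ active nodes if and only if $2r\le s$.*

The next result describes how badly consistency can fail.

**Theorem 3.2** *Assume (G) and $r<R<s$, and consider networks of rank $r$ with $s$ active nodes. Let $1\le h\le R-r$ and $t=\lceil\sqrt{2s}\,\rceil$.*

*(i) If $(s+3)/2\le r\le s-4$, some such network has $\Pi_n(\hat R\le r)=O_P(n^{-1/2})$.*

*(ii) If $r<\frac{h}{h+1}s-\frac h2$, every such network has $\Pi_n(r\le\hat R<r+h)\to1$.*

*(iii) If $\frac{h}{h+1}s+t+1<r\le s-t-1$, some such network has $\Pi_n(\hat R\ge r+h)\to1$.*

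The $q$-factor model consists of the covariance matrices $\Psi+UU^T$, with $\Psi$ positive diagonal and $U\in\mathbb R^{s\times q}$. Let $\ell_q(\Sigma)$ be its learning coefficient under a smooth positive prior. In Watanabe's expansion, the log marginal likelihood is the true log-likelihood minus $\ell_q(\Sigma)\log n$, up to $O_P(\log\log n)$.

**Corollary 3.3** *If $(s+3)/2\le r\le s-4$, there is an $s\times s$ covariance matrix $\Sigma$ whose minimal number of factors is $r$ and for which $\ell_{r+1}(\Sigma)\le\ell_r(\Sigma)-\frac12$.*

The Bayes factor therefore diverges in favor of the superfluous factor. For higher even orders, even $r\ll s$ does not guarantee consistency.

**Theorem 3.4** *Let $D\ge4$ be even, $r=2^{D+2}-3$ and $R>r$. There is a constant $s_D$ such that, for every $s>s_D$, some tensor of rank $r$ with $s$ active nodes satisfies*
$$\Pi_n(\hat R\le r)=O_P\big(n^{-(s-s_D)/4}\big)$$
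*under both (G) and (IW).*

Under (G) the rank is never underestimated in the limit. However, the set of coefficients of bounded rank is not closed (compare de Silva and Lim, 2008), and the polynomial tails of (IW) give appreciable mass to approximations with diverging factors.

**Theorem 3.5** *Assume (IW), $4\le R<s$ and $s>10+\nu/2$. Let $B^*$ be the adjacency matrix of the disjoint union of a clique on $s-4$ nodes and a star with three leaves. Then $r=4$, but $\Pi_n(\hat R\le3)\to1$.*

## 4 An Example with Eleven Nodes

Take generic points $x_1,\dots,x_8\in\mathbb R^3$ surrounding the origin. Transform them linearly so that some positive probability weights give them mean zero and identity covariance. Fix $c>1+\max_i x_i^Tx_i$ and put $a=4(c-1)$. Set $B^*_{ij}=a-c-x_i^Tx_j$ among these eight nodes. Add three more nodes, and give every cell that meets them the value $a$.

This network has rank 7. Positive semidefinite matrices of rank 7 have 56 degrees of freedom, and matching $B^*$ constrains at least 54 of them. Those of rank 8 have 60, but $B^*$ has a seven-dimensional family of such completions. An $\epsilon$-neighborhood of $B^*$ thus has prior mass $O(\epsilon^{54})$ given $\hat R=7$, and mass of order at least $\epsilon^{53}$ given $\hat R=8$. The posterior compares these masses at $\epsilon=n^{-1/2}$ and rejects the true rank. Lemma S5 verifies these claims.

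## 5 Conclusion and Future Work

For networks with a Gaussian slab, the effective dimensionality recovers the rank whenever that rank is at most half the number of active nodes. The guarantee fails for larger ranks, for higher even orders, and under the inverse-Wishart hyperprior. The counterexamples are structured coefficients, and we make no claim about finite samples.

Odd orders remain open, because the proof of Theorem 3.4 uses the positivity of even powers. It would also be interesting to find the exact overshoot threshold for $h\ge2$.

## References

Bath, D., Mustață, M. and Walther, U. (2024). Singularities of square-free polynomials. arXiv preprint.

de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.*, **30**, 1084–1127.

Drton, M., Gross, E., Kosta, D., Leykin, A., McCormack, A., Sullivant, S. and Windisch, D. (2025). Singular learning theory for factor analysis. arXiv:2511.15419.

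Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. *J. R. Stat. Soc. B*, **79**, 323–380.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, **280**, 47–51.

Guha, S. and Guhaniyogi, R. (2020). Bayesian generalized sparse symmetric tensor-on-vector regression. Manuscript of May 29, 2020.

Loyal, J. D. and Chen, Y. (2023). A spike-and-slab prior for dimension selection in generalized linear network eigenmodels. arXiv:2309.11654.

Nguyen, H. D. and Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.

Ohn, I., Lin, L. and Kim, Y. (2023). A Bayesian sparse factor model with adaptive posterior concentration. arXiv:2305.18488.

Reiersøl, O. (1941). Confluence analysis by means of lag moments and other methods of confluence analysis. *Econometrica*, **9**, 1–24.

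Tverberg, H. (1966). A generalization of Radon's theorem. *J. London Math. Soc.*, **41**, 123–128.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

# Supplementary Material

## S1 Auxiliary Lemmas

Suppose that $\hat R=q$ and all active nodes are included. Their loadings $U\in\mathbb R^{s\times q}$ then have density proportional to $\phi_q(UU^T)$, where
$$\phi_q(W)=e^{-\operatorname{tr}W/2}\ \text{ under (G)},\qquad \phi_q(W)=\det(I+W)^{-(\nu-R+q+s)/2}\ \text{ under (IW)}.$$
Put $\mu_q(\epsilon)=P(\|\Phi(U)-B^*\|\le\epsilon)$. Constants never depend on $\epsilon$ or $n$.

The first lemma is the standard reduction of singular learning theory (Watanabe, 2009), adapted to an unbounded parameter space.

**Lemma S1** *(a) Either $\mu_q(\epsilon)\asymp\epsilon^{d_q}\log^{m_q}(1/\epsilon)$ for some $d_q,m_q$, or $\mu_q$ decays faster than every power, in which case we set $d_q=\infty$.*

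*(b) Under (G), $d_q=\infty$ for $q<r$. For $q\ge r$, restricting $U$ to a sufficiently large ball does not change the order of $\mu_q$.*

*(c) The posterior of $\hat R$ concentrates on the minimizers of $d_q$ over $q\le R$. If $d_q,d_{q'}<\infty$, then*
$$\Pi_n(\hat R=q)/\Pi_n(\hat R=q')=O_P\big(\mu_q(n^{-1/2})/\mu_{q'}(n^{-1/2})\big).$$
*If $d_q=\infty$, then $\Pi_n(\hat R=q)=O_P(n^{-\gamma})$ for every $\gamma$.*

**Proof** First consider (IW), or a density proportional to $(1+\operatorname{tr}UU^T)^{-\gamma}$. Write $U=u/u_0$ with $(u_0,u)$ on a sphere. Hironaka's theorem gives finitely many charts in which $u_0$, the squared Euclidean distance from $\Phi(U)$ to $B^*$, the density and the Jacobian are all comparable to monomials. The probability is thus bounded above and below, after rescaling $\epsilon$ by constants, by multiples of a finite sum of integrals
$$\int_{[0,1]^{sq}}1\Big\{\prod_i t_i^{\alpha_i}\le\epsilon\Big\}\prod_i t_i^{\beta_i-1}\,dt,\qquad\beta_i>0 .$$
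Such an integral vanishes for small $\epsilon$ if no $\alpha_i$ is positive. Otherwise it has order $\epsilon^d\log^m(1/\epsilon)$, where $d=\min_{\alpha_i>0}\beta_i/\alpha_i$ is attained $m+1$ times. Keeping the nonminimizing coordinates above $1/2$ does not change this order. This proves (a) under (IW).

The Gaussian density is dominated by a multiple of $(1+\operatorname{tr}UU^T)^{-\gamma}$ for every $\gamma$. As $\gamma\to\infty$, we have $\beta_i\to\infty$ exactly for the coordinates dividing $u_0$. If $q<r$, only these coordinates can have $\alpha_i>0$, so $d_q=\infty$. If $q\ge r$, the overall exponent is at most $sq$. For large $\gamma$, the dominant integrals then have no minimizing coordinate dividing $u_0$, so their order is attained on a bounded set of $U$. There the two densities are comparable. This proves (a) and (b) under (G).

For small $\epsilon$, the event $\|B-B^*\|\le\epsilon$ forces inclusion of every active node. Including exactly those nodes has positive probability. Hence this event has prior probability $\asymp\mu_q(\epsilon)$ given $\hat R=q$.

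The log-likelihood ratio is concave in $B$ and locally asymptotically normal. With probability arbitrarily close to one, it is therefore at least $-C$ when $\|B-B^*\|\le n^{-1/2}$, and at most $C-\sqrt n\|B-B^*\|$ everywhere. Integrating over the shells $j-1\le\sqrt n\|B-B^*\|<j$ and using (a) gives (c). ∎

For a completion $G$, let $\theta(G)$ be the dimension of the span of $\{y\odot y':y,y'\in\ker G\}$. Call a completion of rank $r$ *regular* if $\theta(G)=s$.

**Lemma S2** *Let $D=2$.*

*(a) If $UU^T=G$ is a completion of rank $j$, the Jacobian of $\Phi$ at $U$ has rank $J(G)=e_j+j-s+\theta(G)$. Under (G), $\mu_q=O(\epsilon^J)$, where $J$ is the minimum of $J(G)$ over completions of rank at most $q$.*

*(b) If the completions of rank $q$ contain a manifold of dimension $\sigma$, then $\mu_q\gtrsim\epsilon^{e_q+q-\sigma}$. In particular, $d_r\le e_r+r$.*

*(c) A regular completion is isolated among completions of rank $r$. If some completion of rank $r$ is not regular, then $d_r\le e_r+r-\frac12$.*

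**Proof** The differential of $U\mapsto UU^T$ has as its range the symmetric matrices whose bilinear form vanishes on $\ker G$. This space has dimension $e_j+j$. A diagonal matrix lies in it exactly when its diagonal is orthogonal to all $y\odot y'$. This gives $J(G)$. Using $J(G)$ components of $\Phi$ as local coordinates bounds the local volume by $O(\epsilon^{J(G)})$. Compactness and Lemma S1(b) complete (a).

Positive semidefinite matrices of rank $q$ form a manifold of dimension $e_q+q$, on which $UU^T$ has a positive continuous density. A tube around the given family yields (b). For $q=r$, deleting the diagonal is an immersion of this manifold at $G$ exactly when $G$ is regular. Otherwise one coordinate may vary by order $\sqrt\epsilon$ while the others vary by order $\epsilon$. This gives (c). ∎

The next lemma compares consecutive ranks at an arbitrary network. Its choice of pivots is the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001).

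**Lemma S3** *Let $D=2$, $2\le q\le R<s$ and $k=s-q+1$. Under either slab,*
$$d_q\ge\min\{e_q,\ d_{q-1}+k/2\}.$$
*In particular, every minimizer $q\ge2$ of $d_q$ satisfies $d_q\ge e_q$.*

**Proof** Under (G), we may assume $q\ge r$ and restrict $U$ to a ball. Under (IW), restrict to $\|U\|\le\epsilon^{-\gamma}$, which discards probability $O(\epsilon^{e_q})$ for large $\gamma$.

Let $W=UU^T$. By a union bound, fix a set $A$ of $q-1$ nodes that maximizes $\det W_{AA}$. Write $W=\tilde W+vv^T$, where $\tilde W$ has rank $q-1$ and $v\in\mathbb R^k$ is supported off $A$. Put $H=W_{A^cA}W_{AA}^{-1}$. Replacing $a\in A$ by $i\notin A$ multiplies the determinant by $H_{ia}^2+v_i^2(W_{AA}^{-1})_{aa}$. Hence
$$\|H\|\le1,\qquad\lambda_{\min}(W_{AA})\ge\|v\|^2/q. \tag{1}$$

Parametrize $\tilde W$ by the diagonal $\delta$ of $W_{AA}$ and the $e_{q-1}$ off-diagonal entries $b$ that meet $A$. Let $b^*$ be the corresponding entries of $B^*$. The Wishart and conditional normal formulas show that $(\delta,b,v)$ has density
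$$f\propto(\det W_{AA})^{-k/2}\phi_q(W).$$
In the model with $q-1$ columns, $(\delta,b)$ has density
$$g\propto(\det W_{AA})^{-(k+1)/2}\phi_{q-1}(\tilde W).$$
We have $f\lesssim g$. Under (G) this follows from boundedness. Under (IW) it follows from $\det W_{AA}\le\det(I+\tilde W)\le\det(I+W)$.

Fix a large constant $L$, and split the event $\|\Phi(U)-B^*\|\le\epsilon$ according to $\|v\|$. The part with $\|v\|^2<L\epsilon$ has probability $\lesssim\epsilon^{k/2}\mu_{q-1}(C\epsilon)$. The rest consists of $O(\log(1/\epsilon))$ shells $\rho\le\|v\|^2<2\rho$ with $\rho\ge L\epsilon$.

Fix a shell. Let $\mathcal D$ be the set of $\delta$ occurring in it, and put $\bar\rho=\min(\rho,1)$. For $\delta\in\mathcal D$, the cube $\|b-b^*\|\le\bar\rho/L$ contains a point satisfying (1). If $L$ is large, then throughout this cube $\det W_{AA}$ varies by a bounded factor and $H$ stays bounded. The derivatives of $\tilde W$ in $b$ are polynomials in $H$, so $\tilde W$ varies by $O(\bar\rho)$. Thus $g(\delta,b)\asymp g(\delta,b^*)$ on the cube, and $\tilde W$ is within $C\rho$ of $B^*$ off the diagonal. It follows that
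$$\bar\rho^{\,e_{q-1}}\int_{\mathcal D}g(\delta,b^*)\,d\delta\lesssim\mu_{q-1}(C\rho).$$

In the shell itself, $b$ is confined to a cube of side $2\epsilon$. Given $(\delta,b)$ and the largest coordinate of $v$, each other coordinate is confined to an interval of length $O(\epsilon/\sqrt\rho)$. So $v$ ranges over volume $O(\rho^{k/2}(\epsilon/\rho)^{k-1})$. Since $e_{q-1}+k-1=e_q$,
$$P(\text{shell})\lesssim(\epsilon/\rho)^{e_q}\rho^{k/2}\mu_{q-1}(C\rho)\qquad(\rho\le1). \tag{2}$$
For $\rho>1$ the bound is $O(\epsilon^{e_q})$, because $k\ge2$. Summing over shells proves the lemma. ∎

A polynomial is *multiaffine* if it has degree at most one in each variable. The next lemma is an elementary real counterpart of the theorem of Bath *et al.* (2024) that irreducible multiaffine hypersurfaces have rational singularities.

**Lemma S4** *Let $f_1,\dots,f_m$ be multiaffine and not all zero. In a bounded box, the set $\{\max_i|f_i|\le\epsilon\}$ has volume at most $\epsilon^{1-o(1)}$. If the $f_i$ have no common nonconstant factor, its volume is $O(\epsilon^{1+c})$ for some $c>0$.*

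**Proof** On a bounded interval, $\int|ax+b|^{-c}dx\lesssim|a|^{-c}$ for $0<c<1$. By induction, $|f|^{-c}$ is locally integrable for every nonzero multiaffine $f$. This gives the first claim.

For the second claim, we induct on the number of variables that occur. Let $V$ be the span of the $f_i$. If $V$ contains a nonzero constant, there is nothing to prove.

Otherwise $V$ has an irreducible member. Indeed, the factors of a multiaffine polynomial use disjoint variables. If a generic member were reducible, then for one fixed nontrivial bipartition of the variables, all members would have coefficient matrices of rank at most one. A linear space of such matrices has a common row factor or a common column factor. This would give a common nonconstant factor of the $f_i$.

Write an irreducible member as $f=a(y)x+b(y)$ with $a\neq0$. Since $a$ and $b$ are coprime, induction gives $(|a|+|b|)^{-1}\in L^{1+c}$ for some $c>0$. For fixed $y$, the condition $|f|\le\epsilon$ confines $x$ to length $O(\epsilon/(|a|+|b|))$.

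Choose $f'=a'x+b'\in V$ not divisible by $f$. Then $af'-a'f$ is a nonzero polynomial in $y$ alone, and it is $O(\epsilon)$ on our set. So $y$ is confined to volume $O(\epsilon^{c'})$ for some $c'>0$. Hölder's inequality finishes the proof. ∎

The last lemma builds the counterexamples. The use of Perron–Frobenius theory to bound the nullity of a matrix with free diagonal goes back to Reiersøl (1941).

**Lemma S5** *Let $m\ge0$, $1\le h\le t$ and $N\ge t+1$ be integers. Put $z=t+1-h$, $s=N+2m+z$ and $r=s-m-t-1$, so that $r+h=m+N$. There is a network of rank $r$ with $s$ active nodes such that:*

*(a) its completions of rank $r+h$ contain a manifold of dimension $r+h-1$, so that $\mu_{r+h}\gtrsim\epsilon^{e_{r+h}+1}$;*

*(b) every completion of rank $r$ has $J(G)\ge e_r+m-t-1+\min\{N+1,\binom{t+2}2\}$;*

*(c) if $N+1\le\binom{t+2}2$, every completion of rank below $r+h$ has $J(G)\ge e_r+r-(h+1)(t+1)$.*

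**Proof** Choose distinct points $x_0=0,x_1,\dots,x_N\in\mathbb R^t$, with $x_0$ interior to the convex hull of the others. Choose them generically, so that polynomials of degree at most two, evaluated on them, span a space of dimension $\min\{N+1,\binom{t+2}2\}$. After a linear change of coordinates, there are $\omega_1,\dots,\omega_N>0$ with
$$\sum\omega_i=1,\qquad\sum\omega_ix_i=0,\qquad\sum\omega_ix_ix_i^T=I.$$
Let $X$ have rows $x_1^T,\dots,x_N^T$. Fix $c>1+\max_i x_i^Tx_i$ and put $a=(c-1)(m+z+1)$.

Divide the nodes into a *core* of size $N$, $m$ *pairs* and $z$ *singles*. Let $C$ be block diagonal for this partition. Its core block is
$$C_0=\Delta-XX^T-c\mathbf 1\mathbf 1^T,\qquad\Delta\text{ diagonal},$$
and each pair block has off-diagonal entry $a$. Let $B^*$ be the off-diagonal part of $G=a\mathbf 1\mathbf 1^T+C$. Every completion has this form for some choice of the diagonal of $C$, and then $C$ has at most one negative eigenvalue.

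*A completion of rank $r$.* Take $\Delta_{ii}=1/\omega_i$, and let the diagonal of $C$ equal $a$ outside the core. For $y\in\mathbb R^s$, let $T$, $T_0$ and $T_l$ be its sums over all nodes, over the core and over the $l$th other block. Bessel's inequality on the core gives $\sum y_i^2/\omega_i\ge\|X^Ty\|_2^2+T_0^2$, with equality on a space of dimension $t+1$. Hence, by Cauchy–Schwarz,
$$y^TGy\ge a\Big(T^2+\sum_lT_l^2\Big)-(c-1)T_0^2\ge0 .$$
The second inequality is an equality when every $T_l=-T_0/(m+z+1)$. The $m$ differences within pairs remain free. So $G$ has nullity $m+t+1$ and rank $r$.

*Completions with $C\succeq0$.* The off-diagonal entries of $C_0$ are negative, so its nullity is at most one by the Perron–Frobenius theorem. The other blocks also have nullity at most one. We have $\ker G=\ker C\cap\mathbf 1^\perp$, and the null vector of a single is not orthogonal to $\mathbf 1$. Hence $G$ has nullity at most $m+z$, that is, rank at least $r+h$. Equality holds when all blocks are singular.

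Each pair has a one-parameter family of singular semidefinite blocks. On the core, every positive vector $y$, up to scale, determines a diagonal with $C_0y=0$. This $C_0$ is semidefinite, again by Perron–Frobenius. We obtain $m+N-1$ parameters, which proves (a).

*Completions in which $C$ has a negative eigenvalue.* Here $\ker C\subset\mathbf 1^\perp$. Otherwise, adding a null vector to a negative direction of $C$ would give a negative direction of $G$. Thus $\ker C\subset\ker G$, with codimension at most one. No single is singular, and each singular pair has null vector $(1,-1)$.

Every $y\in\ker C_0$ satisfies $\mathbf 1^Ty=0$ and $\Delta y=XX^Ty$. At most one $\Delta_{ii}$ is nonpositive, since two would give a negative definite $2\times2$ principal submatrix. If $X^Ty=0$, then $y$ is supported on one node and has sum zero, so $y=0$. Hence $y\mapsto X^Ty$ is injective on $\ker C_0$. Therefore $\dim\ker C_0\le t$ and $\dim\ker G\le m+t+1$. This proves that $B^*$ has rank $r$.

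*Proof of (b).* At rank $r$, all these bounds are attained. Every pair is singular, and $X^T$ maps $\ker C_0$ onto $\mathbb R^t$. Since no $x_i$ with $i\ge1$ vanishes, $\Delta$ is invertible and $\ker C_0=\Delta^{-1}X\mathbb R^t$.

There is also $y^*\in\ker G$ with $Cy^*=\mathbf 1$. It is nonzero on the singles. Modulo $\ker C$, it is a nonzero constant on each pair and a nonzero multiple of $\Delta^{-1}\mathbf 1$ on the core.

Multiplying the null vector of a pair by itself and by $y^*$ spans all vectors on that pair. Now restrict to the core and one single, and attach the point $x_0$ to the single. There the products among $y^*$ and $\ker C_0$ span the evaluations of all polynomials of degree at most two, up to nonzero coordinate scalings. Hence $\theta(G)\ge2m+\min\{N+1,\binom{t+2}2\}$, which gives (b).

*Proof of (c).* Let $G$ have rank $r+i$ with $i<h$. The case $i=0$ follows from (b). For $i\ge1$, at least $m-i$ pairs are singular and $\dim\ker C_0\ge t-i$.

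After multiplication by $\Delta^2$, products from $\ker C_0$ span the evaluations of quadratic forms in at least $t-i$ independent linear forms. Such forms have codimension at most $(i+1)(t+1)$ among polynomials of degree at most two. So $\theta(G)\ge m-i+N-h(t+1)$, and
$$J(G)\ge e_{r+i}+N-(h+1)(t+1).$$
Finally, $e_{r+i}+N\ge e_r+m+N\ge e_r+r$. ∎

## S2 Proofs of the Results in Section 3

### Proof of Theorem 3.1

**Necessity.** Suppose that $2r>s$. Apply Lemma S5 with $h=1$, $m=s-r-t-1$ and $N=2r-s+t+2$. With Lemma S2(a), this gives
$$\mu_r/\mu_{r+1}=O(\epsilon^\chi),\qquad\chi=\min\Big\{2r-s+1-t,\ \binom{t+2}2-2t-2\Big\}. \tag{3}$$
If $r\le s-3$, take $t=2$, so that $\chi=0$.

If $r=s-2$, take $t=1$, so that $\chi=-1$. Near any completion of nullity one, such completions form a hypersurface in the space of diagonals. This has dimension $r+1$, one more than the family in Lemma S5(a), which improves the ratio by a factor $\epsilon$.

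In both cases $\Pi_n(\hat R=r)/\Pi_n(\hat R=r+1)=O_P(1)$, so $\hat R$ is not consistent.

**Sufficiency.** Suppose that $2r\le s$, and put $k=s-r$. If $d_r<e_{r+1}$, then Lemmas S1 and S3 show that $r$ is the unique minimizer of $d_q$. Since $d_r\le e_r+r$ and $e_{r+1}=e_r+k-1$, this covers $s\ge2r+2$.

We may therefore assume that $s\in\{2r,2r+1\}$, so $k\ge4$, and that
$$x:=d_r-e_{r+1}\ge0 .$$
Because $e_{r+2}=e_r+2k-3>d_r$, it suffices to prove $d_{r+1}>d_r$. We restrict $U$ to a ball throughout.

*Step 1: some minors do not vanish.* For a node set $A$ and distinct $i,j\notin A$, let $P^A_{ij}(\delta)$ be the minor of $B^*+\operatorname{diag}\delta$ with rows $A\cup\{i\}$ and columns $A\cup\{j\}$. It is multiaffine and depends only on $\delta_A$.

Suppose that, in the graph of nonzero cells, the component of $i$ contains another node outside $A$. Take a nearest such node $j$ and a shortest path to it. The product of the $\delta_a$, over $a\in A$ off the path, has as its coefficient in $P^A_{ij}$ the product of the edge weights of the path, up to sign. So $P^A_{ij}\neq0$.

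The graph has fewer than $k-1$ components. To see this, note that a completion of rank $r$ is singular on every component and has total nullity $k$. With $k-1$ or more components, at least two would have nullity one. Each has at least two nodes, so each carries a family of such completions of positive dimension. Lemma S2(b) would give $d_r\le e_r+r-2<e_{r+1}$, a contradiction.

Consequently, for every $A$ of size $r+1$, some $P^A_{ij}$ is nonzero.

*Step 2: the case $x\le\frac12$.* Return to the shells in the proof of Lemma S3, with $q=r+1$. No completion has rank below $r$, so $\det W_{AA}$ is bounded below and the density $f$ is bounded.

Let $v_l$ be the largest coordinate of $v$ in absolute value, and replace this variable by $W_{ll}$. The Jacobian is $O(\rho^{-1/2})$. Since $W$ has rank $r+1$, we have $|P_{ij}^{A\cup\{l\}}(\delta,W_{ll})|\lesssim\epsilon$ for all $i,j$. Step 1 and Lemma S4 give
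$$P(\text{shell})\le\epsilon^{e_{r+1}+1-o(1)}\rho^{-k/2}.$$
Combine this with (2), writing $\rho=\epsilon^\alpha$. Uniformly over shells, the exponent exceeds $e_{r+1}$, up to $o(1)$, by at least
$$\max\{\alpha(x+k/2),\ 1-\alpha k/2\}\ge\frac{x+k/2}{x+k}>x .$$
The part with $\|v\|^2<L\epsilon$ has exponent at least $d_r+k/2$. Hence $d_{r+1}>d_r$.

*Step 3: the case $x>\frac12$.* By Lemma S2, we now have $s=2r$ and $r\ge4$, every completion of rank $r$ is regular, and $d_r=e_r+r=e_{r+1}+1$. By compactness, it suffices to bound the volume near each $U\in\mathbb R^{s\times(r+1)}$ with $\Phi(U)=B^*$ by $O(\epsilon^{d_r+c})$ for some $c>0$.

Suppose first that $U$ has rank $r$. After a rotation, its last column is zero. The Jacobian has rank $d_r$, so $d_r$ components of $\Phi-B^*$ can serve as local coordinates. The desired bound holds unless the other components vanish identically on the zero set of these.

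In that event, $\Phi^{-1}(B^*)$ is locally a manifold whose tangent space is the kernel of the Jacobian. This kernel contains $(0,v)$ for every last column $v$. Differentiating twice along a curve with this velocity puts the off-diagonal part of $vv^T$ in the range of the Jacobian. That forces $d_r=\binom s2$, whereas $d_r=\binom s2-\binom r2+r<\binom s2$.

Suppose next that $U$ has rank $r+1$. Choose a set $A$ of $r+1$ independent rows. The entries of $UU^T$ that meet $A$ are local coordinates for matrices of this rank. So the local volume is at most a constant times
$$\epsilon^{e_{r+1}}\operatorname{vol}\{\delta_A:\max_{i,j}|P^A_{ij}|\le C\epsilon\}.$$
Lemma S4 gives the desired bound unless the greatest common divisor of the $P^A_{ij}$ vanishes at the base point. That divisor is multiaffine, hence harmonic, so it would then change sign and vanish on a nearby analytic hypersurface. This would give an $r$-dimensional manifold $\mathcal H$ of completions of rank $r+1$. The last two steps show that $\mathcal H$ cannot exist.

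*Step 4: the structure forced by $\mathcal H$.* Remove one node from $A$ so that $\delta_A$ is a coordinate system on a connected open part of $\mathcal H$. Put $E=A^c$, so that $|E|=r$. For $G\in\mathcal H$, put $Q=G_{AA}^{-1}$, and let $h_a$ be the columns of $B^*_{EA}Q$. The Schur complement on $E$ is $vv^T$, with $v$ locally analytic. Differentiating in $\delta_A$ gives
$$\partial_a(v_iv_j)=h_{ia}h_{ja}\quad(i\neq j),\qquad\partial_bh_a=-Q_{ab}h_b. \tag{4}$$

No $v_i$ vanishes identically. Otherwise, by Step 1, $i$ is the only node of $E$ in its component $S$. Members of $\mathcal H$ then have nullity one on $S$ and nullity $r-2$ off $S$. A regular completion has nullity at least two on $S$. By minimality of its rank, it has nullity at least $r-2$ off $S$. Both are therefore equalities, and regularity gives $|S|\le3$. Substituting its $S$-block into the members of $\mathcal H$ gives a family of completions of rank $r$ of dimension at least $r-2$. This contradicts Lemma S2(c).

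We may thus assume that all $v_i\ne0$. Fix $a$ and put $g_i=h_{ia}/v_i$. By (4), $g_ig_j=\partial_a\log|v_i|+\partial_a\log|v_j|$. Hence $(g_i-g_{i'})(g_j-g_{j'})=0$ for any four distinct indices. Since $r\ge4$, all but at most one of the $g_i$ are equal. On a smaller open set, we therefore have
$$h_a=\beta_av+\gamma_a\mathbf 1_{i(a)},\qquad\partial_av=\tfrac12\beta_a^2v+\beta_a\gamma_a\mathbf 1_{i(a)},$$
where $\mathbf 1_i$ is a coordinate vector and $\beta_a,\gamma_a$ are analytic. Here either $\gamma_a$ has no zero, or $\gamma_a\equiv0$ and we set $i(a)=0$ and $\mathbf 1_0=0$.

Suppose that $i(b)\notin\{0,i(a)\}$. Comparing coefficients of $\mathbf 1_{i(b)}$ in the second identity of (4) gives $Q_{ab}=-\beta_a\beta_b$. By symmetry, $Q+\beta\beta^T$ is block diagonal for the partition of $A$ by $i(\cdot)$.

Now realize $G$ as the covariance of a Gaussian vector $Z$, with
$$Z_A\sim N(0,Q^{-1}),\qquad Z_E=v\zeta+\sum_a\gamma_aZ_a\mathbf 1_{i(a)},\qquad\zeta=\beta^TZ_A+\xi,$$
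where $\xi$ is an independent standard normal. Given $\zeta$, the precision of $Z_A$ is $Q+\beta\beta^T$. Thus the conditional covariance $C$ of $Z$ is block diagonal, with the nodes of $E$ in distinct blocks. So $G=ww^T+C$ for some vector $w$, and $C$ has at least $r$ blocks.

*Step 5: contradiction.* Take a regular completion $G'$. It has the form $ww^T+C'$ with the same blocks. Let $k_l$ be the nullities of the blocks of $C'$. Either $\ker G'\subset\ker C'$ with codimension at most one, or $\ker G'=\ker C'\oplus\mathbb Ry$ for some $y$.

In the first case, regularity forces every $k_l\ge1$, while $\sum k_l\le r+1$. Hence $\theta(G')\le\sum\binom{k_l+1}2\le r+2<s$.

In the second case, $\sum k_l=r-1$. On the union of the blocks with $k_l=0$, the kernel is spanned by $y$. By regularity, this union has at most one node. Thus exactly $r-1$ blocks are singular, each with a single null vector $y_l$. All products are spanned by $y_l\odot y_l$, $y_l\odot y$ and $y\odot y$. Hence $\theta(G')\le2r-1<s$.

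Both cases contradict regularity. ∎

### Proof of Theorem 3.2 and Corollary 3.3

For (i), use (3) with $t=3$ in Lemma S5. Then $\chi\ge1$, and Lemma S1(c) applies.

For (ii), the hypothesis says that $e_{r+h}>e_r+r$. Since $d_r\le e_r+r$, Lemma S3 excludes every minimizer $q\ge r+h$. Lemma S1(b) excludes $q<r$.

For (iii), apply Lemma S5 with $t=\lceil\sqrt{2s}\,\rceil$, $m=s-r-t-1$ and $N=r+h-m$. The hypothesis implies $s/(h+1)>2t$, so $h\le t$. Also $t+1\le N\le s<\binom{t+2}2$. For $r\le q<r+h$, Lemmas S2 and S5 give
$$d_q\ge e_r+r-(h+1)(t+1)>e_r+h(s-r)\ge e_{r+h}+1\ge d_{r+h}.$$
Lemma S1 completes the proof.

For the corollary, take the network in (i). Fix one completion of rank $r$ and one member of the family in Lemma S5(a). Let $\Sigma=B^*+\tau I$, with $\tau$ larger than all their diagonal entries. Its minimal number of factors is $r$.

By Theorem 3.2 of Drton *et al.* (2025), $2\ell_q(\Sigma)-s$ is the least local real log canonical threshold of the ideal generated by the entries of $\Phi-B^*$, over loadings $U$ representing $\Sigma$. This threshold is the local volume exponent of $\{\|\Phi-B^*\|\le\epsilon\}$. The local bounds behind (3) make it at least $e_{r+1}+2$ for $q=r$, and at most $e_{r+1}+1$ for $q=r+1$. ∎

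### Proof of Theorem 3.4

We use two standard facts about signed measures on $\{0,1\}^j$. Those annihilating all polynomials of degree at most $j-1$ are multiples of the parity $(-1)^{|y|}$. Those annihilating degree at most $j-2$ are the parity times an affine function.

*A tensor with two short decompositions.* Choose distinct $c^1,c^2,c^3\in\{0,1\}^{D+1}$ of weight four. Let $\mathcal X\subset\mathbb R^{4D+2}$ consist of the points $(1,y,z^1,z^2,z^3)$ with $y\in\{0,1\}^{D+1}$, $z^l\in\{0,1\}^D$, and $z^l=0$ unless $y=c^l$. This is a base cube with three side cubes attached at even vertices.

For $0\le\tau\le1$, define weights $w_\tau$ as follows. Points off the base have weight 1. Even base vertices have weight $\tau$. Odd base vertices have weight $1-\tau$, except one of weight $2-\tau$. The tensor $F=\sum_xw_\tau(x)x^{\otimes D}$, diagonal included, does not depend on $\tau$. The support of $w_\tau$ has size $r$ at $\tau=0$, size $r+1$ at $\tau=1$, and size $r+2^D$ otherwise.

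Every decomposition of $F$ into $D$th powers arises from some $w_\tau$. To see this, call the first coordinate $x_0$ and consider the quadrics
$$y_i(y_i-x_0),\qquad z_j^l(z_j^l-x_0),\qquad z^l_j(y_i-c^l_ix_0).$$
Their common real zeros are the multiples of points of $\mathcal X$. For each such quadric $Q$, the nonnegative form $Q(x)^2\|x\|_2^{D-4}$ pairs to zero with $F$. So every vector in a decomposition is one of these multiples. The nonconstant monomials in each $z^l$ determine the weights off the base. The base weights are then determined up to a multiple of the parity.

The $(D-1)$th powers of the points in the support of $w_0$ are linearly independent. Indeed, consider a relation among them. Away from its base vertex, its coefficients on side cube $l$ must be $\beta_l(-1)^{|z^l|}$ for some $\beta_l$. Its projection to the base has mass $-\beta_l$ at $c^l$ and equals the parity times an affine function. That function vanishes at all vertices of weight zero or two, so it is zero. The relation is therefore trivial.

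In contrast, the support of $w_1$ carries three independent relations among $(D-1)$th powers, namely the parities of the three complete side cubes.

*Passing to a zero diagonal.* Put $N=(D-1)(r+1)+1$, $s_0=(4D+2)N$ and $s_D=2rs_0$. Give each of $s>s_D$ nodes a type $\pi(j)\in\{1,\dots,4D+2\}$, using every type at least $N$ times. Set $B^*_{\boldsymbol j}=F_{\pi(j_1),\dots,\pi(j_D)}$ for distinct indices. All nodes are active. Fix $N$ *anchor* nodes of each type.

Suppose that $q\le r$ and $\|\Phi(U)-B^*\|\le\epsilon$. Tverberg's theorem says that any $(D-1)(q+1)+1$ points in $\mathbb R^q$ can be split into $D$ groups whose convex hulls meet. Apply it to the anchor rows of each type, and let the common points be the rows of a matrix with columns $\bar u_1,\dots,\bar u_q$. Expanding with the $l$th group in the $l$th tensor mode involves only cells with distinct indices. Hence
$$\Big\|\sum_a\bar u_a^{\otimes D}-F\Big\|\le\epsilon .$$

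The diagonal entries bound the $\bar u_a$, since $D$ is even. By compactness, small $\epsilon$ forces $q=r$, and forces the map $u\mapsto\sum_au_a\bar u_a^{\otimes(D-1)}$ to have a uniformly bounded left inverse. In particular, $B^*$ has rank $r$, and $d_q=\infty$ for $q<r$.

This map sends each non-anchor row of $U$ to within $\epsilon$ of a fixed slice of $F$. Given the anchors, each such row is therefore confined to volume $O(\epsilon^r)$. Under both slabs, the conditional density of these rows given the anchors is uniformly bounded. Thus $\mu_r\lesssim\epsilon^{r(s-s_0)}$.

For $q=r+1$, start from the loadings given by $w_1$. Perturb every row by $O(\sqrt\epsilon)$ within the three-dimensional space of relations, and by $O(\epsilon)$ in the other directions. The terms linear in the first perturbation vanish, so every cell changes by $O(\epsilon)$. Thus $\mu_{r+1}\gtrsim\epsilon^{s(r-1/2)}$, and $\mu_r/\mu_{r+1}\lesssim\epsilon^{(s-s_D)/2}$. Lemma S1(c) finishes the proof. ∎

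### Proof of Theorem 3.5

The three leaves and any clique node must have nonzero, mutually orthogonal latent vectors. Four dimensions also suffice, so $r=4$.

For $q=2$, let the first column of $U$ be the indicator of the clique. Let the second column equal $\epsilon^{-1/2}$ at the center of the star, $\epsilon^{1/2}$ at its leaves and zero elsewhere. Then $\|\Phi(U)-B^*\|=\epsilon$.

Perturbing the first column by $\epsilon$ and the second by $\epsilon^{3/2}$ keeps the error $O(\epsilon)$. This box has volume $\asymp\epsilon^{5s/2}$. On it $\det(I+UU^T)\asymp\epsilon^{-1}$, so the density is $\gtrsim\epsilon^{(\nu+s)/2}$. Hence
$$d_2\le3s+\nu/2<4s-10=e_4 .$$
By Lemma S3, no $q\ge4$ minimizes $d_q$. Lemma S1(c) gives $\Pi_n(\hat R\le3)\to1$. ∎
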